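# On Approximating Probabilistic Circuits with Models that Support Exact MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable probabilistic circuits (PCs) compute marginals in linear time, yet their maximum-a-posteriori (MAP) queries are NP-hard even to approximate. The standard remedy is determinism, which can increase circuit size exponentially, and recent work finds that this cost survives a small approximation error. We ask: *is the cost due to tractable MAP inference, or only to determinism?* We show that tractable MAP inference has only polynomial cost. Every decomposable PC can be compiled in randomized polynomial time into a model that is within $\epsilon$ of it in any $f$-divergence of polynomial growth and that answers MAP queries exactly, under all evidence, in polynomial time. The marginals of this model admit a fully polynomial randomized approximation scheme. For total variation distance, the MAP guarantee extends to structured circuits with negative or complex parameters. The construction raises the probability of rare assignments, by a factor of at most $2^{\gamma n}$ on $n$ variables for any fixed $\gamma>0$. We also prove that no model with tractable MAP can lower this factor to $2^{n^{1-\gamma}}$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, even at total variation distance $1-1/\mathrm{poly}(n)$.

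## 1 Introduction

Tractable probabilistic models obtain efficient inference from structural constraints. For probabilistic circuits [2], smoothness and decomposability give marginals, and adding determinism gives MAP queries. Without determinism, MAP is NP-hard to approximate within a factor $2^{s^{1-\gamma}}$ on inputs of size $s$ [4, 13]. Solvers with guarantees therefore need further assumptions. For instance, the sampling method of Shorvon et al. [15] is efficient when the conditional distribution has logarithmic min-entropy. Enforcing determinism, on the other hand, can take exponential size [3].

Leland and Choi [9] studied whether such obstacles disappear when the model need only be close to the target distribution. For marginals, they proved that approximate modeling is NP-hard for *any* tractable model. For MAP, they considered one class of models, deterministic and decomposable PCs, and gave an exponential lower bound for approximating decomposable PCs within it.

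The difference in scope between these results suggests a question: *is every decomposable PC close to some model with tractable MAP inference?* A negative answer would make MAP an inherent obstacle to approximate compilation. A positive answer would show that lower bounds for deterministic circuits measure only the cost of that representation. Without evidence the question is trivial, since one can move mass $\epsilon$ onto a single assignment and search among the few heavy assignments. The difficulty is that one approximator must serve all $3^n$ choices of evidence.

Our contributions are the following. (1) We answer the question positively, with a polynomial-time compilation that is accurate in all the common $f$-divergences (Theorem 3.1 and Corollary 3.2). (2) We extend the answer, in total variation, to all distributions with tractable marginals and low rank along a tree (Theorem 3.6). (3) We prove that any approximator with tractable MAP must, in general, greatly overestimate some probabilities, which rules out pruning (Theorem 4.1). (4) We show that our approximator of a PC also supports relative approximation of all its marginals (Proposition 5.1). To our knowledge, no approximator with tractable MAP was previously known for general decomposable PCs. The results of [9] motivate ours, but our proofs do not use them.

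## 2 Preliminaries

**Notations.** Let $\mathbf X$ be a set of $n$ Boolean variables. We write $\mathbf x_S$ for the restriction of an assignment to $S\subseteq\mathbf X$, and $\mathbf x\sim\mathbf e$ if $\mathbf x$ is consistent with the partial assignment $\mathbf e$. Each function $F$ has a *scope* $\phi(F)\subseteq\mathbf X$, and $F(\mathbf x)$ means $F(\mathbf x_{\phi(F)})$. A function of empty scope is a constant. The sum of $|F|$ over the assignments to its scope is $\|F\|$.

### 2.1 Probabilistic Circuits

A PC is a rooted directed acyclic graph in which each node $v$ computes a function $p_v$ of scope $\phi(v)$. Leaves are indicators of literals. Product nodes multiply their children, and sum nodes take convex combinations with rational weights $\theta_{v,c}$.

**Definition 2.1 (Structural properties).** A PC is *smooth* if the children of each sum node have equal scopes, and *decomposable* if the children of each product node have disjoint scopes. It is *deterministic* if the children of each sum node have disjoint supports.

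We assume that decomposable PCs are smooth and have binary products, both of which can be arranged in polynomial time. Input size includes the bit lengths of the weights.

### 2.2 Divergences and Tractable Models

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the *$f$-divergence* between distributions of equal support is $D_f(P\Vert Q)=\sum_{\mathbf x}Q(\mathbf x)f(P(\mathbf x)/Q(\mathbf x))$. It has *polynomial growth* if $|f(t)|=O(t^a+t^{-a})$ for some integer $a\geq1$. Examples are the Kullback–Leibler, $\chi^2$, squared Hellinger and Jensen–Shannon divergences. The total variation distance is defined for any two distributions by
$$D_{\mathsf{TV}}(P\Vert Q)=\tfrac12\|P-Q\|=1-\sum_{\mathbf x}\min\{P(\mathbf x),Q(\mathbf x)\}.$$

**Definition 2.2 (Tractable MAP).** A *model* describes a nonnegative function $\hat Q$ and represents the distribution $Q=\hat Q/\|\hat Q\|$. It has *tractable MAP* if a deterministic polynomial-time algorithm, given the model and any evidence $\mathbf e$, returns $\max_{\mathbf x\sim\mathbf e}\hat Q(\mathbf x)$ and a maximizer.

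A *fully polynomial randomized approximation scheme* (FPRAS) estimates a quantity within a factor $1\pm\zeta$, with probability at least $3/4$, in time polynomial in the input size and $1/\zeta$.

## 3 Approximate Modeling with Tractable MAP Takes Polynomial Time

Random perturbations [14] and random hashing [5] have been used to reduce sampling and counting to MAP queries, which remain hard. We use hashing to make the MAP queries themselves easy. The underlying fact, familiar from the set lower bound protocol of Goldwasser and Sipser [7], is that a sparse random set meets any given large set with high probability.

**Theorem 3.1 (Approximators with tractable MAP).** *Fix an integer $\alpha\geq1$. Given a decomposable PC for $P$ and $0<\epsilon\leq1/2$, a randomized algorithm outputs a model $\hat Q$ in time polynomial in the input size and $1/\epsilon$. With probability at least $1-\epsilon$:*

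*(a) $P\leq\hat Q\leq2^{n/\alpha}P$ everywhere, and*
$$\mathbb E_P\big[(\hat Q/P)^\alpha\big]\leq1+\epsilon,\qquad \Pr_P[\hat Q\neq P]\leq\epsilon;$$

*(b) $\hat Q$ has tractable MAP;*

*(c) the marginals $Q(\mathbf e)$ admit an FPRAS.*

The success probability concerns only the compilation. After it succeeds, all MAP answers are exact, including those for adversarially chosen evidence.

**Corollary 3.2 (Bounded $D_f$).** *Let $D_f$ have polynomial growth with exponent $a$. For $\alpha=a+1$, both $D_f(P\Vert Q)$ and $D_f(Q\Vert P)$ are $O_f(\epsilon)$.*

*Proof.* Let $Z=\|\hat Q\|$ and $t=Q/P$. Jensen's inequality gives $1\leq Z^\alpha\leq1+\epsilon$, so $t\geq1/2$. The two divergences equal $\mathbb E_P[g(t)]$ for $g(t)=tf(1/t)$ and $g(t)=f(t)$. In both cases $g(1)=0$, $g$ is Lipschitz on $[1/2,2]$, and $|g(t)|=O(t^\alpha)$ for $t\geq2$. Hence $|g(t)|=O_f(|t^\alpha-1|)$. Finally,
$$\mathbb E_P|t^\alpha-1|\leq\mathbb E_P[(\hat Q/P)^\alpha-1]+(Z^\alpha-1)\leq2\epsilon.\qquad\square$$

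The idea of the construction is as follows. A beam search of width $K$ discards a partial assignment only when it has $K$ alternatives that are locally at least as good. If we mark a sparse random set of assignments in advance, one of these alternatives will be marked. We reward marked assignments enough to cover the error of comparing them locally. This makes discarding safe.

We first bound the error of local comparisons, and then define the model and prove (a) and (b). Part (c) is proved in Section 5.

### 3.1 Cutting a Circuit into Pieces

**Definition 3.3 (Piece system).** A *piece system* is a finite indexed family of nonnegative functions, called *pieces*, including a *root* of scope $\mathbf X$. Each piece $F$ has a set of *cuts*. A cut is a list $(F_1,\dots,F_k)$ of at most four pieces whose scopes partition $\phi(F)$, with empty parts allowed.

Let $\mathcal S$ be the set of scopes of pieces, and let $\mathcal G\subseteq\mathcal S$ contain all its members of size at most one. A scope is *$\mathcal G$-critical* if it lies outside $\mathcal G$ but is a disjoint union of two nonempty members of $\mathcal G$.

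The system has *loss* $\kappa$ if the following holds for every such $\mathcal G$. Whenever $\phi(F)\notin\mathcal G$ and $F(\mathbf x)>0$, some cut of $F$ has a $\mathcal G$-critical first scope and satisfies
$$F(\mathbf x)\leq\kappa\prod_iF_i(\mathbf x).\tag{1}$$

For a PC, the pieces will be its nodes and their gate quotients, in the sense of Valiant et al. [16].

**Proposition 3.4 (Decomposable PCs have polynomial loss).** *A decomposable PC for $P$ with $s$ nodes yields a piece system with root $P$, $O(s^2)$ pieces, at most $2s^2$ cuts per piece, and loss $2s^2$. Every cut satisfies $\prod_iF_i\leq F$. Every piece can be evaluated and marginalized in polynomial time.*

*Proof.* A *parse tree* of a node $v$ is obtained by descending from $v$, keeping one child of each sum node and both children of each product node. By decomposability, no node occurs twice. The weight of the tree at $\mathbf x$ is the product of its edge weights and leaf values. The total weight of all parse trees is $p_v(\mathbf x)$.

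Let $w$ be reachable from $v$, possibly with $w=v$. A parse tree of $v/w$ is one that reaches $w$ and stops there, with $w$ given value 1. The total weight of these trees is a function $p_{v/w}$ of scope $\phi(v)\setminus\phi(w)$. We have $p_{w/w}=1$. At a sum node $v\neq w$, we have $p_{v/w}=\sum_c\theta_{v,c}p_{c/w}$, summed over children that reach $w$. At a product node $v\neq w$, we have $p_{v/w}=p_{c/w}p_{c'}$, where $c$ is the unique child that reaches $w$ and $c'$ is the other. These recurrences form a smooth decomposable circuit, so evaluation and marginalization are tractable.

Introduce a symbol $\bot$ of empty scope, regarded as reachable from every node, and put $p_{v/\bot}=p_v$. The pieces are all the $p_{v/w}$. Their cuts are of two types:

1. $(p_{u/w},\,p_{v/u})$, for each node $u$ that is reachable from $v$ and reaches $w$.
2. $(p_u,\,p_{g_1/u},\,p_{g_2/w},\,p_{v/g})$, when $w\neq\bot$. Here $g$ is a product node reachable from $v$, its child $g_2$ reaches $w$, and its other child $g_1$ reaches $u$.

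There are at most $s+s^2$ cuts. Gluing together parse trees of the members of a cut gives distinct parse trees of $v/w$, and weights multiply. Thus $\prod_iF_i\leq p_{v/w}$.

Now suppose $\phi(p_{v/w})\notin\mathcal G$, and take a parse tree $T$ of $v/w$. For each node $u$ of $T$, the set $\rho(u)=\phi(u)\setminus\phi(w)$ is the scope of $p_{u/w}$ or of $p_u$. Choose a lowest $u$ with $\rho(u)\notin\mathcal G$. It is not a leaf of $T$, since leaves have $|\rho|\leq1$. It is not a sum node, by smoothness. So it is a product node, and $\rho(u)$ is a disjoint union of two members of $\mathcal G$. Neither is empty, since otherwise $\rho(u)$ would equal the other. Hence $\rho(u)$ is critical.

If $w=\bot$ or $u$ is an ancestor of $w$ in $T$, then $T$ arises by gluing from the first type of cut. Otherwise it arises from the second type, with $g$ the lowest common ancestor of $u$ and $w$. Every parse tree is therefore counted by some cut with a critical first scope. One of these cuts carries at least a $1/(2s^2)$ fraction of $p_{v/w}(\mathbf x)$, which proves (1). $\square$

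### 3.2 Boosting Marked Assignments

Take any piece system with $N$ pieces, at most $R$ cuts per piece, and integer loss $\kappa\geq2$. A *splitting* of $F$ is obtained from a cut of $F$ by replacing one member with one of that member's cuts. We require at least two members of the result to have nonempty scope. Thus $F$ has at most $4R^2$ splittings. Each has at most seven members, whose scopes are proper subsets of $\phi(F)$ and partition it.

The construction has two parameters: a penalty $\lambda$, which is the reciprocal of a positive integer, and a density $\delta=2^{-b}$. Put
$$C=\kappa^2/\lambda,\qquad K=\big\lceil\delta^{-1}\big(2n+\ln(2N/\epsilon)\big)\big\rceil.$$

For each nonempty $S\in\mathcal S$, independently draw a uniformly random polynomial $h_S$ of degree less than $K$ over $\mathrm{GF}(2^{n+b})$. Identify the assignments to $S$ with distinct field elements. An assignment is *marked* if the first $b$ bits of its image under $h_S$ are zero. Marks then have probability $\delta$ and are $K$-wise independent. Let $\beta_S(\mathbf x)=C$ if $\mathbf x_S$ is marked, and $\beta_S(\mathbf x)=1$ otherwise.

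Set $W_F=F$ for pieces of empty scope. For the others, define by induction on scope size
$$W_F(\mathbf x)=\max\Big\{\beta_{\phi(F)}(\mathbf x)F(\mathbf x),\ \ \lambda\max_{(G_j)\text{ splitting of }F}\ \prod_jW_{G_j}(\mathbf x)\Big\},\tag{2}$$
where an empty maximum is zero. Our model is $\hat Q=W_{\mathrm{root}}$. Note that $W_F\geq F$.

**Proposition 3.5 (Beam search is exact).** *With probability at least $1-\epsilon/2$ over the marks, a deterministic algorithm answers all MAP queries on $\hat Q$ exactly. Its running time is polynomial in $n,N,R,K,\log C$ and the time to evaluate a piece.*

*Proof.* Fix evidence $\mathbf e$. In order of increasing size of $S\in\mathcal S$, we build sets $L(S)\subseteq\mathrm{Cand}(S)$ of assignments to $S$ that are consistent with $\mathbf e$.

If $|S|\leq1$, both sets consist of all consistent assignments. Otherwise, $\mathrm{Cand}(S)$ is the union of $L(A)\times L(A')$ over all partitions of $S$ into nonempty $A,A'\in\mathcal S$. For each piece $F$ of scope $S$, let $L_F$ contain the $K$ candidates with the largest $F$-values, or all candidates if there are fewer. Ties are broken lexicographically. Let $L(S)$ be the union of these lists.

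Finally, let $\mathrm{Short}(S)$ consist of the concatenations of at most four candidates whose scopes partition $S$. All these sets have size polynomial in $N$ and $K$, and none depends on the marks.

The probability that some list $L_F$ of size $K$, for some evidence, has no marked member is at most $3^nNe^{-\delta K}\leq\epsilon/2$. Assume that this does not happen, and write $m_F=\max_{\mathbf x\sim\mathbf e}W_F(\mathbf x)$. For every piece $G$ of scope $A$,
$$\mathbf y\in\mathrm{Cand}(A)\setminus L(A)\quad\Longrightarrow\quad m_G\geq C\,G(\mathbf y).\tag{3}$$
Indeed, $L_G$ then has $K$ members with value at least $G(\mathbf y)$, and one of them is marked.

We claim that, for a piece $F$ of nonempty scope $S$,
$$m_F=\max\Big\{\max_{\mathbf y\in\mathrm{Short}(S)}\beta_S(\mathbf y)F(\mathbf y),\ \ \lambda\max_{(G_j)}\prod_jm_{G_j}\Big\}.\tag{4}$$
The members of a splitting have disjoint scopes, so (4) holds with $\mathrm{Short}(S)$ replaced by all consistent assignments. It remains to show that the second term dominates the omitted values.

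Take a full assignment $\mathbf x\sim\mathbf e$ with $F(\mathbf x)>0$ and $\mathbf x_S\notin\mathrm{Short}(S)$. Let
$$\mathcal G=\{A\in\mathcal S:\mathbf x_A\in L(A)\}.$$
This family contains the scopes of size at most one and does not contain $S$. If $A$ is $\mathcal G$-critical, then $\mathbf x_A\in\mathrm{Cand}(A)\setminus L(A)$.

Choose a cut $(F_1,\dots,F_k)$ as in (1). The restriction of $\mathbf x$ to $\phi(F_1)$ is a candidate. If all the other scopes belonged to $\mathcal G$, we would have $\mathbf x_S\in\mathrm{Short}(S)$. So $\phi(F_i)\notin\mathcal G$ for some $i\geq2$, and $F_i(\mathbf x)>0$ by (1). Applying (1) to $F_i$ gives a splitting $(G_j)$ of $F$ with *two* critical scopes, such that $F(\mathbf x)\leq\kappa^2\prod_jG_j(\mathbf x)$.

Use (3) for these two members and $m_{G_j}\geq G_j(\mathbf x)$ for the rest:
$$\lambda\prod_jm_{G_j}\ \geq\ \frac{\lambda C^2}{\kappa^2}F(\mathbf x)\ =\ CF(\mathbf x)\ \geq\ \beta_S(\mathbf x)F(\mathbf x).$$
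This proves (4). Evaluating (4) in order of scope size gives $m_{\mathrm{root}}$, and backtracking gives a maximizer. If the value is zero, any consistent assignment will do. Each value is a product of $O(n)$ piece values and factors $C$ or $\lambda$, so bit lengths stay polynomial. $\square$

It remains to check that sparse marks change the distribution very little.

*Proof of Theorem 3.1(a) and (b).* Use the system of Proposition 3.4 with $\lambda=1$. Let $\delta$ be the largest power of two with $N\delta C^\alpha\leq\epsilon^2/8$. All parameters are polynomial, so Proposition 3.5 gives (b) with probability at least $1-\epsilon/2$.

Every splitting satisfies $\prod_jG_j\leq F$. Induction on (2) then gives
$$W_F\leq F\prod_{S\in\mathcal S,\ \emptyset\neq S\subseteq\phi(F)}\beta_S,$$
because no nonempty scope is contained in two members of a splitting. In particular $P\leq\hat Q\leq BP$, where $B=\prod_{S\neq\emptyset}\beta_S$.

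Marks on different scopes are independent, so for each $\mathbf x$,
$$\mathbb E[B(\mathbf x)^\alpha]\leq(1+\delta C^\alpha)^N\leq1+\epsilon^2/4.$$
By Markov's inequality, with probability at least $1-\epsilon/2$,
$$\sum_{\mathbf x}\big(P(\mathbf x)+2^{-n}\big)\big(B(\mathbf x)^\alpha-1\big)\leq\epsilon.$$
All terms are nonnegative, so the moment bound follows. Since $B\neq1$ implies $B\geq2$, we also get $\Pr_P[\hat Q\neq P]\leq\epsilon$. Finally, $B(\mathbf x)^\alpha\leq1+\epsilon2^n\leq2^n$ for every $\mathbf x$. $\square$

### 3.3 Beyond Nonnegative Parameters

Proposition 3.4 needs nonnegative weights. For structured models, a rank condition can take their place.

A *vtree* is a full binary tree whose leaves are the variables. We say that $P$ has *rank at most $r$* along it if, for each node $t$, the matrix $P(\mathbf x_{\phi(t)},\mathbf x_{\mathbf X\setminus\phi(t)})$ has rank at most $r$. A smooth circuit with $s$ nodes whose products follow a vtree has rank at most $s$, even with complex weights, since each parse tree passes through a node of scope $\phi(t)$. Polynomial rank thus covers squared structured circuits and sums of compatible squares [11], as well as tensor-train Born machines [6].

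**Theorem 3.6 (Low rank suffices).** *Suppose we are given a vtree along which $P$ has rank at most $r$, the bound $r$, a polynomial-time algorithm for the marginals of $P$, and $0<\epsilon\leq1/2$. In randomized time polynomial in $n$, $r$ and $1/\epsilon$, we can construct a model that, with probability at least $1-\epsilon$, has tractable MAP and satisfies $D_{\mathsf{TV}}(P\Vert Q)\leq\epsilon$.*

*Proof.* We first show that, for $A\subseteq\phi(t)$, $A'\subseteq\mathbf X\setminus\phi(t)$ and $\tau>0$,
$$\Pr_{P}\big[P(\mathbf x_{A\cup A'})>\tau P(\mathbf x_A)P(\mathbf x_{A'})\big]\leq r/\tau.\tag{5}$$
We use a barycentric spanner [1], a tool also applied to low-rank distributions in [10]. Marginalization does not increase rank, so the conditional distributions $P(\,\cdot\mid\mathbf x_A)$ on $A'$ span a space of dimension at most $r$. Choose among them a basis of maximum volume. By Cramer's rule, each conditional has coefficients in $[-1,1]$ in this basis. It is therefore bounded pointwise by the sum $H$ of the basis elements, and $\|H\|\leq r$. The event in (5) implies $P(\mathbf x_{A'})<H(\mathbf x_{A'})/\tau$, which has probability at most $r/\tau$.

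Regard the vtree as a circuit with no sum nodes. Take the scopes, and their partitions into cuts, from Proposition 3.4, and let $R=\mathrm{poly}(n)$ be the total number of cuts. Put $\tau=\lceil12Rr/\epsilon\rceil$ and $\kappa=\tau^3$. We use one piece for each scope, with $F_\emptyset=1$ and
$$F_S(\mathbf x)=\min\Big\{P(\mathbf x_S),\ \kappa\min_{(S_i)}\prod_iF_{S_i}(\mathbf x)\Big\}.$$
The inner minimum is over cuts of $S$ with at least two nonempty parts, and is infinite if there are none. Inequality (1) holds for these cuts by definition and for the other cuts trivially. The proof of Proposition 3.4 supplies a cut with a critical first scope, so the system has loss $\kappa$.

Each cut is formed by at most three binary divisions of the kind in (5): at $u$ for the first type, and at $g,g_1,u$ for the second. Hence, outside a set of $P$-probability at most $3Rr/\tau\leq\epsilon/4$, all cuts satisfy $P(\mathbf x_S)\leq\kappa\prod_iP(\mathbf x_{S_i})$. For such $\mathbf x$, induction gives $F_S(\mathbf x)=P(\mathbf x_S)$ for all $S$. As $0\leq F_{\mathbf X}\leq P$, we obtain $\|P-F_{\mathbf X}\|\leq\epsilon/4$.

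Apply construction (2). Choose $\lambda$ as large as allowed by $4R^2\,2^7\lambda\leq\epsilon^2/16$, and then $\delta$ as large as allowed by $\delta C\leq\epsilon^2/16$. Every piece has $\|F\|\leq1$, and the members of a splitting depend on independent marks. Thus
$$\mathbb E\|W_F-F\|\leq\delta C+\lambda\sum_{(G_j)}\prod_j\mathbb E\|W_{G_j}\|\leq\epsilon^2/8,$$
where we used $\mathbb E\|W_{G_j}\|\leq2$, which holds by induction. With probability at least $1-\epsilon/2$, we have $\|\hat Q-F_{\mathbf X}\|\leq\epsilon/4$ and hence $\|\hat Q-P\|\leq\epsilon/2$. Normalizing moves $\hat Q$ by at most $\epsilon/2$ in this norm. Proposition 3.5 completes the proof. $\square$

## 4 Large Boosts Are Necessary for Tractable MAP

Our approximator adds mass to rare assignments. One might prefer to remove mass, for instance by pruning a circuit and renormalizing. We show that this fails for every class of models, whatever the compilation time.

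We amplify a gap by taking independent copies, as Conaty et al. [4] do. Their hardness result does not suffice here, since an approximator may delete the assignments that witness a solution. We therefore hide the witness inside a typical sample of a fixed distribution.

**Theorem 4.1 (Hardness with small boosts).** *For every $0<\gamma<1$, there is a family of polynomial-size decomposable PCs $P$ with the following property. Let $n$ be the number of variables, $c$ a constant and $\Lambda=2^{n^{1-\gamma}}$. Suppose that distributions $Q$ satisfy*
$$Q\leq\Lambda P\ \text{ everywhere},\qquad D_{\mathsf{TV}}(P\Vert Q)\leq1-n^{-c}.$$
*If polynomial-size Boolean circuits approximate $\mathbf e\mapsto\max_{\mathbf x\sim\mathbf e}Q(\mathbf x)$ within a factor $\Lambda$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

This includes unnormalized models, because a constant-factor estimate of the normalizing constant can be hard-wired.

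*Proof.* For each $\ell\geq1$, put $M=4\ell$. A *block* $\mathbf u$ has one variable $u_I$ for each nonempty $I\subseteq[M]$ of size at most three, so it has $d\leq M^3$ variables. Let $\partial\mathbf u\subseteq[M]$ be the symmetric difference of the sets $I$ with $u_I=1$. This is a surjective linear map over $\mathrm{GF}(2)$. Define
$$\mu(\mathbf u)=\frac{|\partial\mathbf u|}{M2^{d-1}}.$$
This is the uniform mixture, over $i\in[M]$, of the uniform distributions on $\{\mathbf u:i\in\partial\mathbf u\}$. Each component is given by one parity constraint and has a PC of size $O(d)$. Under $\mu$, the number $h=|\partial\mathbf u|$ has law $1+\mathrm{Bin}(M-1,1/2)$, and $\mathbf u$ is uniform given $h$.

Let $P$ be the product of $m=M^q$ copies of $\mu$, where the integer $q$ satisfies $\gamma(q+3)>4$. Then $n=md\leq M^{q+3}$, so $n^{1-\gamma}=o(m/M)$.

We reduce from Max-Cut on simple graphs of maximum degree three, which is NP-complete [17]. Remove isolated vertices and isolated edges, adjusting the target size, and let the remaining graph $(V,E)$ have $\ell$ edges. The sets $E_v$ of edges incident to the vertices $v$ are then nonempty and distinct. For $1\leq j\leq\ell$, generate evidence independently in each block:

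1. Draw $h$ from $1+\mathrm{Bin}(M-1,1/2)$. Reject the whole trial unless $\ell\leq h\leq3\ell$.
2. Draw a uniform injection $\pi:E\to[M]$ and a uniform set $J\subseteq[M]\setminus\pi(E)$ of size $h-j$.
3. Draw $\mathbf u$ uniformly subject to $\partial\mathbf u=J$. Reveal all variables except $u_{\pi(E_v)}$ for $v\in V$.

Each completion of a block is obtained by flipping the hidden variables of some $U\subseteq V$. Call it $\mathbf u^U$. If $\mathrm{cut}(U)$ is the set of edges leaving $U$, then
$$\partial\mathbf u^U=J\cup\pi(\mathrm{cut}(U)),\qquad|\partial\mathbf u^U|=h-j+|\mathrm{cut}(U)|.$$
Let $\tau$ be the product over blocks of $h/(M2^{d-1})$.

Suppose that all cuts have fewer than $j$ edges. Every completion then has $P$-probability at most $(1-1/M)^m\tau$, so
$$\max_{\mathbf x\sim\mathbf e}Q(\mathbf x)\leq\Lambda e^{-m/M}\tau.\tag{6}$$

Suppose instead that some $U$ cuts exactly $j$ edges. Let $\mathbf x^*$ be the completion that uses $U$ in every block, so that $P(\mathbf x^*)=\tau$. By symmetry, $J\cup\pi(\mathrm{cut}(U))$ is a uniform $h$-subset of $[M]$. Given $\pi$ and $J$, the block $\mathbf u^U$ is uniform among the preimages of this subset. Hence $\mathbf x^*$ is distributed exactly as $P$ restricted to the event that all blocks have $\ell\leq h\leq3\ell$. By Hoeffding's inequality, this event fails with probability at most $me^{-\Omega(M)}$.

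Put $\eta=n^{-c}$. Since
$$\eta\leq\sum_{\mathbf x}\min\{P(\mathbf x),Q(\mathbf x)\}\leq\Pr_P[Q\geq\eta P/2]+\eta/2,$$
for large $\ell$ the trial has probability at least $\eta/4$ of producing evidence with
$$\max_{\mathbf x\sim\mathbf e}Q(\mathbf x)\geq\eta\tau/2.\tag{7}$$

Accept when the approximate MAP value is at least $\eta\tau/(2\Lambda)$. This accepts in case (7). It never accepts in case (6), because $\Lambda^3e^{-m/M}<\eta/2$ for large $\ell$. Repeat the test polynomially many times for every $j$ at least the target size. This decides Max-Cut with exponentially small error, including the error from sampling with fair bits. A union bound over all graphs with $\ell$ edges lets us fix the random bits, giving polynomial-size circuits. $\square$

Together, Theorems 3.1 and 4.1 nearly determine the overestimation that tractable MAP requires. For every fixed $\gamma>0$, a factor $2^{\gamma n}$ suffices at inverse-polynomial error. A factor $2^{n^{1-\gamma}}$ does not suffice even at error close to one, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

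## 5 Marginal Inference in the Approximate Model

The original PC gives the marginals of $Q$ to absolute error $\epsilon$. As noted in [9], such a bound does not control relative errors or conditionals. We now obtain relative guarantees under all evidence, which proves Theorem 3.1(c).

The argument adapts the dependent-sampling approach of Meel and de Colnet [12] for counting the models of decomposable circuits, with canonical choices as in Karp and Luby [8]. We give a full proof because (2) is weighted and its inputs are hashed functions of many variables.

**Proposition 5.1 (Relative approximation of marginals).** *For the model of Theorem 3.1, the sum $\sum_{\mathbf x\sim\mathbf e}\hat Q(\mathbf x)$ admits an FPRAS. So do all marginal and conditional probabilities of $Q$.*

*Proof.* All assignments below are consistent with $\mathbf e$. Let $Z_F$ and $F(\mathbf e)$ be the sums of $W_F$ and $F$ over such assignments to $\phi(F)$. Assume $\zeta\leq1/2$, and put $J=\lceil40n/\zeta^2\rceil$.

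For each pair $(F,\mathbf x)$, its *choice* is the first option attaining the maximum in (2). This is either the *direct* option $\beta_{\phi(F)}F$ or a splitting. Unfolding the choices gives a tree $T(F,\mathbf x)$ of pieces with nonempty scope. It has fewer than $2n$ nodes and contains no piece twice.

We estimate the $Z_F$ in order of scope size, with fresh randomness for each. When treating $F$, we may assume that for each piece $G$ of smaller nonempty scope we know either that $Z_G=0$, or a power of two $z_G\in[Z_G/6,Z_G]$.

*The estimator.* We build random sparse functions $\nu_G$ for these pieces, in order of scope size, and finally for $F$. Constant pieces have $\nu_G=G$, and pieces known to have $Z_G=0$ have $\nu_G=0$. For the others, there are two kinds of assignments $\mathbf y$.

- The choice at $(G,\mathbf y)$ is direct. Put $a_G(\mathbf y)=\beta_{\phi(G)}(\mathbf y)G(\mathbf y)$. Draw one batch of $JC$ independent samples from $G/G(\mathbf e)$, shared by all such $\mathbf y$. Let $\nu_G(\mathbf y)$ be $\beta_{\phi(G)}(\mathbf y)G(\mathbf e)$ times the empirical frequency of $\mathbf y$. If $G(\mathbf e)=0$, let it be zero.
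- The choice is a splitting $(G_j)$. Put $a_G(\mathbf y)=\prod_j\nu_{G_j}(\mathbf y)$. Obtain $\nu_G(\mathbf y)$ by independent unbiased rounding of $a_G(\mathbf y)$ to an adjacent multiple of $z_G/J$. For $G=F$, omit the rounding.

We have $G(\mathbf e)\leq Z_G$ and $z_G\leq Z_G$. So, conditionally on the functions built earlier,
$$\mathbb E\,\nu_G(\mathbf y)=a_G(\mathbf y),\qquad
\mathbb E[\nu_G(\mathbf y)\nu_G(\mathbf y')]\leq a_G(\mathbf y)a_G(\mathbf y')+\mathbb 1[\mathbf y=\mathbf y']\frac{Z_G}{J}a_G(\mathbf y).\tag{8}$$
By induction $\mathbb E\nu_G=W_G$, so $\|\nu_F\|$ is an unbiased estimator of $Z_F$.

*Its variance.* Assignments with $W_F=0$ contribute nothing, so take $\mathbf x,\mathbf x'$ with positive values. Bound $\mathbb E[\nu_F(\mathbf x)\nu_F(\mathbf x')]$ by applying (8) to the pieces in reverse order. This unfolds the two trees. An additional term appears only when a piece $G$ occurs in both with the same argument. In that term, the subtree at $G$ in the second tree is replaced by the constant $Z_G/J$. Hence
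$$\mathbb E[\nu_F(\mathbf x)\nu_F(\mathbf x')]\leq W_F(\mathbf x)W_F(\mathbf x')\sum_{\mathcal A}\prod_{G\in\mathcal A}\frac{Z_G}{J\,W_G(\mathbf x)}.\tag{9}$$
Here $\mathcal A$ ranges over the sets of pieces that occur in both trees and have pairwise disjoint scopes on which $\mathbf x$ and $\mathbf x'$ agree. The empty set is included.

Fix $\mathbf x$ and $\mathcal A$, and consider any $\mathbf x'$ for which $\mathcal A$ appears in (9). Overwrite $\mathbf x'$ on each $\phi(G)$, $G\in\mathcal A$, with an arbitrary assignment $\mathbf y_G$, and call the result $\mathbf x''$. The splittings above $\mathcal A$ in $T(F,\mathbf x')$ are still options in (2), so
$$W_F(\mathbf x'')\geq W_F(\mathbf x')\prod_{G\in\mathcal A}\frac{W_G(\mathbf y_G)}{W_G(\mathbf x)}.$$
The map $(\mathbf x',(\mathbf y_G))\mapsto\mathbf x''$ is injective, since $\mathbf x'$ agrees with $\mathbf x$ on the overwritten variables. Summing gives
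$$\sum_{\mathbf x'}W_F(\mathbf x')\prod_{G\in\mathcal A}\frac{Z_G}{W_G(\mathbf x)}\leq Z_F.$$
Each $\mathcal A$ is a set of nodes of $T(F,\mathbf x)$, so (9) yields
$$\mathbb E\|\nu_F\|^2\leq Z_F^2(1+1/J)^{2n}\leq Z_F^2(1+\zeta^2/10).$$
By Chebyshev's inequality, the relative error exceeds $\zeta$ with probability at most $1/10$.

*Its running time.* For $G\neq F$, the expected support size of $\nu_G$ is at most $JC+6J$. Abort if some such support exceeds $10N(JC+6J)$, which has probability at most $1/10$. Otherwise, all nonzero values can be found by enumerating tuples from at most seven supports and checking the choice with (2). Sampling from a piece is efficient because its marginals are tractable.

Taking medians of independent runs reduces the failure probability per piece to $1/(8N)$. The estimate of $Z_F$ then supplies $z_F$ for the later pieces. Marginals and conditionals of $Q$ are ratios of two sums of the stated form. $\square$

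These algorithms answer queries about $Q$. Their relation to $P$ follows from Theorem 3.1(a) and Hölder's inequality: every event $A$, however unlikely, satisfies
$$\frac{P(A)}{1+\epsilon}\leq Q(A)\leq(1+\epsilon)^{1/\alpha}P(A)^{1-1/\alpha}.$$
A MAP assignment of $Q$ need not be one of $P$, so there is no conflict with the inapproximability results of [4, 13].

## 6 Conclusion and Discussions

Every decomposable PC is close to a polynomial-size model with exact MAP inference and arbitrarily accurate marginal inference. Size lower bounds for deterministic approximators of these circuits therefore cannot extend to all models with tractable MAP. A barrier for all such models does appear when the approximator is forbidden to overestimate probabilities by large factors.

The polynomials in our construction have high degree, and we make no claim of practical efficiency. Three questions remain open. Can the approximator have exact marginals as well as exact MAP? Can the marks be chosen deterministically in polynomial time? Finally, does Theorem 3.6 hold for every model with tractable marginals, such as determinantal point processes, without a rank assumption?

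## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[2] Y. Choi, A. Vergari, and G. Van den Broeck. Probabilistic circuits: A unifying framework for tractable probabilistic models. Technical report, 2020.

[3] A. Choi and A. Darwiche. On relaxing determinism in arithmetic circuits. *ICML*, 2017.

[4] D. Conaty, D. D. Mauá, and C. P. de Campos. Approximation complexity of maximum a posteriori inference in sum-product networks. *UAI*, 2017.

[5] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. *ICML*, 2013.

[6] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.

[7] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

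[8] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.

[9] J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. *NeurIPS*, 2025. arXiv:2506.01281.

[10] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[11] L. Loconte, S. Mengel, and A. Vergari. Sum of squares circuits. *AAAI*, 2025.

[12] K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. arXiv preprint, 2024.

[13] J. Mei, Y. Jiang, and K. Tu. Maximum a posteriori inference in sum-product networks. *AAAI*, 2018.

[14] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *ICCV*, 2011.

[15] M. Shorvon, F. Mallmann-Trenn, and D. S. Watson. Probably approximately correct maximum a posteriori inference. arXiv:2601.16083, 2026.

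[16] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 1983.

[17] M. Yannakakis. Node- and edge-deletion NP-complete problems. *STOC*, 1978.
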